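# Chain and crossover precedence inequalities for the Time Window Assignment Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The precedence inequalities of Dalmeijer and Spliet for the Time Window Assignment Vehicle Routing Problem (TWAVRP) exclude a conflict between two paths in two scenarios. We generalize them to the chain inequalities, which combine any number of paths and scenarios and add up alternative paths between the same clients, and further to the crossover inequalities. Both steps strictly strengthen the relaxation. Exact separation of chain inequalities is NP-hard. Nevertheless, we give a polynomial time algorithm that either finds some violated valid inequality or certifies that all admissible chain inequalities hold. Admissible means that each arc set involved is acyclic, spans a bounded number of clients, or has its travel time estimated by a fixed lower bound computable in polynomial time. As a consequence, an LP bound at least as strong as that of all admissible chain inequalities can be computed in polynomial time. Without the restriction to admissible inequalities, no such separation algorithm exists unless P = NP.

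**Keywords:** *Vehicle Routing, Time Window Assignment, Valid Inequalities, Separation.*

**MSC codes:** *90B06, 90C57, 90C60.*

## 1 Introduction

In the Time Window Assignment Vehicle Routing Problem (TWAVRP) of Spliet and Gabor (2015), a distributor promises each client a delivery window before demand is revealed. Routes are then chosen per demand scenario. The scenarios interact only through the windows, so it is important to know which combinations of routes no choice of windows can accommodate.

Dalmeijer and Spliet (2016) identify one such combination: a long path from client $i$ to client $j$ in one scenario, together with a long path from $j$ to $i$ in another. Their main theorem turns this conflict into the precedence inequalities, building on Ascheuer et al. (2000). They prove that separation is co-NP-hard, separate the inequalities given by two elementary paths in polynomial time, and ask for algorithms that handle arc sets containing cycles.

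Later exact methods for the TWAVRP rely mainly on branching. Subramanyam et al. (2018) decompose by scenario and introduce disjunctions on the travel time of the paths between two clients. Dalmeijer and Desaulniers (2021) remove the symmetry caused by route orientation. For related problems, Subramanyam and Gounaris (2016) cut off inconsistent pairs of paths, and van Montfort et al. (2026) give inequalities on route fragments under temporal dependencies.

It is well known that a conflict among many paths corresponds to a positive cycle in a system of difference constraints, and that such a cycle yields a cut. This is a combinatorial Benders cut (Codato and Fischetti, 2006). Cuts of this kind are used by Lamorgese and Mannino (2019) for scheduling, and by Riera-Ledesma et al. (2026) for arrival time consistency. They are easy to find at integer points. At fractional points, finding one is a constrained shortest cycle problem, for which the standard techniques are pseudo-polynomial or approximate (Hassin, 1992). The same difficulty occurs for knapsack covers. These are NP-hard to separate (Klabjan et al., 1998), and Fiorini et al. (2021) enforce them with a relaxation of quasi-polynomial size.

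In this paper, we extend the theorem of Dalmeijer and Spliet in two steps. The *chain inequalities* strengthen the positive cycle cuts by adding up, in a single inequality, alternative ways of traveling between the same two clients. The *crossover inequalities* also exploit linear dependencies between chains, and cut off points that satisfy every chain inequality.

The second step is what makes the first one tractable. We give an algorithm that either returns a violated valid inequality or certifies that all admissible chain inequalities hold. An arc set is admissible if it is acyclic, if it has at most $\kappa$ intermediate clients, or if its travel time is estimated by a fixed lower bound computable in polynomial time. This covers all arc sets used in the separation routines of Dalmeijer and Spliet. For fixed $\kappa$ the running time is polynomial, for any number of paths and scenarios, with binary encoded data and without a tolerance. To our knowledge, no such guarantee was available for the TWAVRP even for chains of elementary paths. The results are theoretical, and we report no experiments.

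Section 2 defines the problem. Section 3 presents the new inequalities, and Section 4 their separation. Section 5 concludes. Examples and hardness proofs are in the appendices.

## 2 Problem definition

Let $V'=\{1,\dots,n\}$ be the clients, and let $0$ and $n+1$ be the starting and ending depot. The arc set $A$ contains $(0,i)$ and $(i,n+1)$ for $i\in V'$, and all arcs between distinct clients. Travel times $t_{ij}$ are positive and satisfy the triangle inequality. Client $i$ must be assigned a window $[y_i,y_i+w_i]$ inside its exogenous window $[s_i,e_i]$. Each scenario in the finite set $\Omega$ specifies a positive demand per client, not exceeding the vehicle capacity. The number of vehicles is unlimited. All data are rational and encoded in binary.

A *routing* for scenario $\omega$ is the incidence vector $x^\omega\in\{0,1\}^A$ of a set of routes from $0$ to $n+1$ that respect capacity and together visit each client once. We call $x=(x^\omega)_{\omega\in\Omega}$ *feasible* if every $x^\omega$ is a routing and there are numbers $y_i$ and service times $t_i^\omega$ such that, for all $i,j\in V'$ and $\omega\in\Omega$,

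$$s_i\le y_i\le t_i^\omega\le y_i+w_i\le e_i, \tag{1}$$

$$t_j^\omega\ge t_i^\omega+t_{ij}\quad\text{if } x^\omega_{ij}=1, \tag{2}$$

$$s_0+t_{0i}\le t_i^\omega\le e_{n+1}-t_{i,n+1}. \tag{3}$$

The TWAVRP asks for a feasible $x$ of minimum expected travel cost, which is a linear function of $x$. An inequality is *valid* if every feasible $x$ satisfies it.

We write $x^\omega(F)=\sum_{(k,l)\in F}x^\omega_{kl}$, and $(S:T)$ for the set of arcs from $S$ to $T$. Let $X$ be the polytope of all $x\ge0$ for which every client has inflow one and outflow one in every scenario.

### 2.1 Precedence inequalities

For distinct clients $i,j$ and $S\subseteq V'\setminus\{i,j\}$, let

$$F^*_{ij}(S)=(i:S)\cup(S:S)\cup(S:j)\cup\{(i,j)\}.$$

An *$(i,j)$-block* is a pair $(S,F)$ with $F\subseteq F^*_{ij}(S)$. Its *surplus* in scenario $\omega$ is $x^\omega(F)-|S|$. Let $\delta_{ij}(S,F)$ be the least travel time of an elementary path in $F$ from $i$ to $j$ whose set of inner vertices is $S$, or $\infty$ if there is none. The result that we improve is the following.

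**Theorem 1** (Dalmeijer and Spliet, 2016, Theorem 4). *Let $(S,F)$ be an $(i,j)$-block and $(S',F')$ a $(j,i)$-block with $\delta_{ij}(S,F)+\delta_{ji}(S',F')>w_i+w_j$. For distinct $\omega,\omega'\in\Omega$, the following inequality is valid:*

$$x^\omega(F)+x^{\omega'}(F')\le |S|+|S'|+1. \tag{4}$$

### 2.2 Remarks

The service times of client $i$ fit in a common window exactly when they lie in $[s_i,e_i]$ and differ by at most $w_i$. Hence we may intersect $[s_i,e_i]$ with the interval in (3), and then replace $w_i$ by $\min\{w_i,e_i-s_i\}$, without changing the feasible $x$. No inequality (4) is lost in this way. If an intersection is empty, the instance is infeasible. We assume that this preprocessing has been done, so that (1) implies (3) and serving every client separately is feasible.

By the *LP relaxation* we mean that of Dalmeijer and Spliet. It consists of $x\in X$, (1), (3), the constraints

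$$t_j^\omega-t_i^\omega\ge t_{ij}x^\omega_{ij}+(s_j-e_i)(1-x^\omega_{ij}), \tag{5}$$

and polynomially many capacity and 2-cycle constraints, which use auxiliary variables. These last constraints concern one scenario at a time and can be satisfied for every routing.

## 3 Chain and crossover inequalities

We first express what a single scenario implies about a difference $y_j-y_i$, and then combine such implications. The starting point is a counting argument from Ascheuer et al. (2000).

**Lemma 2.** *Let $(S,F)$ be an $(i,j)$-block, and let $\chi\in\{0,1\}^A$ select one arc into and one arc out of each client. If the selected arcs of $F$ contain no directed cycle, then $\chi(F)\le|S|+1$. If equality holds, these arcs form a path from $i$ to $j$ with inner vertex set $S$.*

*Proof.* The selected arcs of $F$ form vertex-disjoint paths on $|S|+2$ vertices. So there are at most $|S|+1$ of them, with equality only for a single spanning path. No arc of $F$ enters $i$ or leaves $j$, so such a path runs from $i$ to $j$. □

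Let $V_0=V'\cup\{0\}$ and put $y_0=0$. A *link* $L$ goes from one vertex of $V_0$ to another. It has a *gain* $g(L)$, which is a number, and a *deficit* $D_L$, which is an affine function of $x$. There are two kinds.

- Each client $i$ has two *window links*: one from $0$ to $i$ with gain $s_i$, and one from $i$ to $0$ with gain $w_i-e_i$. Their deficit is identically zero.
- A *path link* from client $i$ to client $j\ne i$ consists of a scenario $\omega$, a rational *threshold* $\tau$, and a possibly empty family $\mathcal B$ of $(i,j)$-blocks. The blocks must have pairwise different sets $S$, and each must satisfy $\delta_{ij}(S,F)\ge\tau$. We set

$$g(L)=\tau-w_j,\qquad D_L(x)=1-\sum_{(S,F)\in\mathcal B}\big(x^\omega(F)-|S|\big). \tag{6}$$

Grouping the paths between two clients by a travel time threshold also underlies the branching rule of Subramanyam et al. (2018).

A *chain* from $u$ to $v$ is a sequence of links forming a walk from $u$ to $v$. Its gain and deficit are the sums over its links. It is *closed* if $u=v$, in which case it may be empty.

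**Lemma 3.**

*(a) Let $L$ be a path link as in (6), and let $x^\omega$ be a routing. Then $D_L(x)$ is a non-negative integer. If it is zero, then for some $(S,F)\in\mathcal B$ a route passes from $i$ through exactly $S$ to $j$, with travel time at least $\tau$.*

*(b) Let $P$ be a chain from $u$ to $v$, and let $x$ be feasible with windows $y$. Then $D_P(x)$ is a non-negative integer. If it is zero, then $y_v-y_u\ge g(P)$.*

*Proof.* (a) By Lemma 2, each surplus in (6) is an integer of at most one. If it equals one, a route passes from $i$ through $S$ to $j$ using arcs of $F$. The routing determines this set $S$, so at most one surplus equals one. Both claims follow.

(b) By additivity, it suffices to consider one link. For a window link the claim follows from (1). For a path link of deficit zero, part (a), (1) and (2) give $y_j+w_j\ge t_j^\omega\ge t_i^\omega+\tau\ge y_i+\tau$. □

A chain $P$ from $u$ to $v$ and a chain $R$ from $v$ to $u$ *conflict* if $g(P)+g(R)>0$. We can now state the main theorem.

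**Theorem 4. Crossover inequalities:** *Let $u,v\in V_0$ and $m\ge0$. Let $P_0,\dots,P_m$ be chains from $u$ to $v$, and let $R_0,\dots,R_m$ be chains from $v$ to $u$. Suppose that*

*(i) for $l=1,\dots,m$, the chain $R_l$ conflicts with both $P_l$ and $P_0$;*

*(ii) $R_0$ conflicts with a chain $P^*$ from $u$ to $v$ such that the function $D_{P^*}$ is a real linear combination of $D_{P_0},\dots,D_{P_m}$.*

*Then the following inequality is valid:*

$$\sum_{l=0}^m\big(D_{P_l}(x)+D_{R_l}(x)\big)\ge m+1. \tag{7}$$

*Proof.* Let $x$ be feasible. If two conflicting chains both had deficit zero, Lemma 3(b) would give $0=(y_v-y_u)+(y_u-y_v)>0$. Hence the deficits of conflicting chains sum to at least one.

Suppose that $x$ violates (7). All terms are non-negative integers, and by (i) the terms with $l\ge1$ are at least one. Thus $D_{P_0}(x)=D_{R_0}(x)=0$, and $D_{P_l}(x)+D_{R_l}(x)=1$ for $l\ge1$.

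For $l\ge1$, the chain $R_l$ conflicts with $P_0$, so $D_{R_l}(x)\ge1$ and therefore $D_{P_l}(x)=0$. By (ii), $D_{P^*}(x)=0$. Now the conflicting chains $P^*$ and $R_0$ both have deficit zero, which is impossible. □

Note that $P_0$ and $R_0$ need not conflict, although they contribute one to the right-hand side.

### 3.1 Chain inequalities

Taking $m=0$, $P^*=P_0$ and $R_0$ empty gives the following subclass.

**Corollary 5. Chain inequalities:** *For every closed chain $C$ with $g(C)>0$, the inequality $D_C(x)\ge1$ is valid.*

For example, let $C$ consist of $k$ path links $(\omega_r,\tau_r,\mathcal B_r)$ from $i_r$ to $i_{r+1}$, with $i_{k+1}=i_1$. Then Corollary 5 reads

$$\sum_{r=1}^k\tau_r>\sum_{r=1}^k w_{i_r}\quad\Longrightarrow\quad\sum_{r=1}^k\ \sum_{(S,F)\in\mathcal B_r}\big(x^{\omega_r}(F)-|S|\big)\le k-1. \tag{8}$$

Theorem 1 is the case $k=2$ with one block per link. Chains through $0$ bring in the exogenous windows.

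We call a closed chain *violated* at $\bar x$ if its gain is positive and its deficit at $\bar x$ is less than one. A closed chain is *simple* if it repeats no vertex other than its endpoint. Every closed chain splits into simple ones. Hence, if all links of a violated chain have non-negative deficit at $\bar x$, some of them form a violated simple chain.

The usual argument for difference constraints shows that the chain inequalities miss no conflict between routings.

**Proposition 6.** *If every $x^\omega$ is a routing and $x$ satisfies all chain inequalities, then $x$ is feasible.*

*Proof.* Whenever $i$ precedes $j$ on a route of scenario $\omega$, let $T^\omega_{ij}$ be the travel time of the subpath between them, and put $T^\omega_{jj}=0$. For each such subpath, take the link that has it as its only block, with threshold $T^\omega_{ij}$. Add the window links. All these links have deficit zero at $x$, so they form no closed chain of positive gain.

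Let $y_v$ be the largest gain of a chain of these links from $0$ to $v$. Then $y_0=0$, $s_i\le y_i\le e_i-w_i$, and $y_i+T^\omega_{ij}\le y_j+w_j$. Let $t_j^\omega$ be the maximum of $y_i+T^\omega_{ij}$ over the clients $i$ at or before $j$ on its route. Then (1) and (2) hold. □

### 3.2 Strength of the inequalities

Several blocks per link, longer chains and crossovers each add strength.

**Proposition 7.** *For each statement below, there is an instance and a point $\bar x$ for which it holds. In each case, $\bar x$ extends to a solution of the LP relaxation and every $\bar x^\omega$ is a convex combination of routings.*

*(a) There are three clients and two scenarios. All chain inequalities with one block per path link hold, but a chain inequality with two path links is violated by one.*

*(b) There are $n$ clients, for any given even $n\ge4$, and two scenarios. All chain inequalities with fewer than $n$ path links hold, but one with $n$ path links is violated.*

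*(c) All chain inequalities hold, but a crossover inequality is violated.*

*Proof.* See Appendix A. □

In particular, all three points satisfy every inequality of Theorem 1.

## 4 Separation

There are two obstacles to separating chain inequalities: choosing the chain, and evaluating $\delta$. To discuss them, we use a relaxed form of separation in the spirit of Carr et al. (2000).

A *relaxed separation algorithm* for a system of valid inequalities receives a rational $\bar x\in X$. It either correctly reports that $\bar x$ satisfies the system, or returns a valid inequality that $\bar x$ violates. This inequality need not belong to the system. Its encoding length must be polynomial in the size of the instance, independently of $\bar x$.

**Proposition 8.**

*(a) It is NP-hard to decide whether a solution of the LP relaxation violates a chain inequality. This remains true if each path link must consist of one elementary path.*

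*(b) Unless P = NP, the inequalities of Theorem 1 have no polynomial time relaxed separation algorithm.*

*Proof.* See Appendix B. □

By part (b), some restriction on the blocks is unavoidable. Let $\kappa\ge0$ be an integer. Fix a function $\ell_{ij}(S)\le\delta_{ij}(S,F^*_{ij}(S))$ that is computable in polynomial time, such as the spanning tree bound of Dalmeijer and Spliet (2016, Section 4.3). Define

$$\theta_{ij}(S,F)=\begin{cases}\delta_{ij}(S,F)&\text{if $F$ is acyclic or } |S|\le\kappa,\\ \ell_{ij}(S)&\text{otherwise.}\end{cases}$$

Then $\ell_{ij}(S)\le\theta_{ij}(S,F)\le\delta_{ij}(S,F)$. A path link is *admissible* if $\theta_{ij}(S,F)\ge\tau$ for all its blocks. Window links are always admissible.

The *admissible system* consists of the inequalities $D_L(x)\ge0$ for all admissible links, and the chain inequalities of all closed chains of admissible links with positive gain. For $\kappa=n$, it contains every chain inequality.

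**Theorem 9.** *The admissible system has a deterministic relaxed separation algorithm whose running time is $2^{O(\kappa^2)}$ times a polynomial in the encoding length of the instance and of $\bar x$. Every inequality it returns is a subtour elimination constraint, an inequality $D_L(x)\ge0$, or a crossover inequality.*

The proof takes the next three subsections. In them, *efficiently* means within the time bound of Theorem 9. We fix $\bar x\in X$ and write $\bar D(P)=D_P(\bar x)$.

### 4.1 Listing the relevant links

The subtour elimination constraints are $x^\omega(U:U)\le|U|-1$ for $\omega\in\Omega$ and non-empty $U\subseteq V'$. For a given scenario, merge the two depots and view each arc as an undirected edge weighted by $\bar x^\omega$. Since $\bar x\in X$, the cut around $U$ has weight

$$2\big(|U|-\bar x^\omega(U:U)\big). \tag{9}$$

A minimum cut computation therefore finds a violated subtour elimination constraint if there is one, and we return it. From now on we assume that there is none, so the minimum cut has weight two.

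**Lemma 10.** *For each scenario $\omega$ and distinct clients $i,j$, we can efficiently list candidate $(i,j)$-blocks, with their values $\theta_{ij}$, such that the following holds. For every $(i,j)$-block $(S,F)$ with $\bar x^\omega(F)>|S|$, there is a candidate $(S,F')$ with $F'\supseteq F$ and $\theta_{ij}(S,F')\ge\theta_{ij}(S,F)$.*

*Proof.* Let $\bar x^\omega(F)>|S|$. By (9), the cut around $S\cup\{i,j\}$ has weight less than four. In an undirected graph with non-negative weights and a positive minimum cut, all cuts of less than twice the minimum weight can be listed in polynomial time (Nagamochi et al., 1997). We thus obtain a polynomial list of sets that includes $S$.

For each listed set $S$, we take $(S,F^*_{ij}(S))$ as a candidate. If $|S|\le\kappa$, we also take all blocks with this set, of which there are at most $2^{\kappa^2+\kappa+1}$, and evaluate them by enumeration. This covers the blocks with $|S|\le\kappa$ and those with $\theta_{ij}(S,F)=\ell_{ij}(S)$.

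It remains to cover acyclic $F$. The flow constraints of one scenario have a totally unimodular matrix. Hence we can write $\bar x^\omega$ in polynomial time as a convex combination of at most $|A|+1$ binary solutions of these constraints (Grötschel et al., 1988, Theorem 6.5.11). One of these solutions, say $\chi$, has $\chi(F)>|S|$. By Lemma 2, $\chi$ contains a path $p\subseteq F$ from $i$ to $j$ with inner vertex set $S$.

Let $F'$ be the transitive closure of $p$. Since $F$ is acyclic, $F\subseteq F'$. In both sets, $p$ is the only spanning path, so their $\theta$-values both equal the travel time of $p$. Each binary solution contains at most one elementary path from $i$ to $j$. Adding the transitive closures of these at most $|A|+1$ paths completes the list. □

For the acyclic case, polynomiality of the number of relevant paths was already indicated by Ascheuer et al. (2001). The lemma also answers the question of Dalmeijer and Spliet about arc sets with cycles, whenever these are small or are evaluated by a lower bound such as theirs.

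**Corollary 11.** *At points of $X$ that satisfy the subtour elimination constraints, the inequalities (4) with $\theta_{ij}(S,F)+\theta_{ji}(S',F')>w_i+w_j$ can be separated exactly and efficiently.*

*Proof.* All arcs of $F$ enter $S\cup\{j\}$, so a surplus never exceeds one. Both blocks of a violated inequality therefore have positive surplus. By Lemma 10, it suffices to test all pairs of candidates. □

**Lemma 12.** *We can efficiently either find a violated inequality of the admissible system, or establish that all admissible links have $\bar D\ge0$ and compute a list $\mathcal L$ of admissible links with the following property. For every admissible link $L$ with $\bar D(L)<1$, some $L'\in\mathcal L$ has the same endpoints, $g(L')\ge g(L)$ and $\bar D(L')\le\bar D(L)$.*

*Proof.* Keep only the candidates with positive surplus. If one has $\theta_{ij}=\infty$, it forms an admissible link of arbitrarily large gain and deficit less than one. Closing it with two window links gives a violated chain. So assume that all values are finite.

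For each $\omega,i,j$ and each value $\tau'$ that $\theta_{ij}$ takes on the candidates, form a link with threshold $\tau'$ as follows. For every set $S$ that has a candidate with $\theta_{ij}\ge\tau'$, include one such candidate of largest surplus. Let $\mathcal L$ consist of these links and the window links.

Let $L$ be an admissible path link with threshold $\tau$ and $\bar D(L)<1$. Delete its blocks of non-positive surplus. At least one block remains. Replace the remaining blocks by the candidates from Lemma 10, and let $\tau'\ge\tau$ be their least $\theta$-value. These changes do not increase $\bar D$. The link formed for $\tau'$ has at least the same total surplus, so it is the required $L'$.

Finally, if some $L'\in\mathcal L$ has $\bar D(L')<0$, we return $D_{L'}(x)\ge0$. Otherwise, the property just proved shows that all admissible links have $\bar D\ge0$. □

### 4.2 Finding a violated crossover inequality

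Let $\nu=n+1$ and $M=|A||\Omega|+3$. The next lemma concerns closed chains that are nearly violated. If many of them pass through the same two vertices, and they divide their deficit over the two halves in sufficiently different ways, then $\bar x$ can be cut off.

**Lemma 13.** *Let $\varepsilon>0$. For $l=1,\dots,M$, suppose that we are given a chain $P_l$ from $u$ to $v$, a conflicting chain $R_l$ from $v$ to $u$, and a number $a_l$. Assume that $a_{l+1}-a_l\ge M\nu\varepsilon$ for $l<M$, and that*

$$\bar D(P_l)+\bar D(R_{l'})<1+\nu\varepsilon+a_l-a_{l'}\quad\text{for all } l,l'. \tag{10}$$

*Then a violated crossover inequality made of these chains can be found in polynomial time.*

*Proof.* If $g(P_l)\ge g(P_{l+1})$ for some $l$, then $P_l$ conflicts with $R_{l+1}$. By (10), their deficits sum to less than one, so together they form a violated chain.

Otherwise, $g(P_1)<\dots<g(P_M)$. The affine functions of $x$ form a space of dimension $M-2$, so $D_{P_2},\dots,D_{P_M}$ are linearly dependent. By Gaussian elimination, we find $q\ge2$ such that $D_{P_q}$ is a linear combination of $D_{P_1},\dots,D_{P_{q-1}}$.

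Apply Theorem 4 with $m=q-2$, with the pairs $(P_l,R_l)$ for $1\le l\le q-2$, and with

$$P_0=P_{q-1},\qquad R_0=R_q,\qquad P^*=P_q.$$

Condition (i) holds because the gains increase, and (ii) holds by the choice of $q$. By (10), the left-hand side of (7) at $\bar x$ is less than

$$(q-1)(1+\nu\varepsilon)-M\nu\varepsilon\le q-1=m+1.$$

Hence (7) is violated. □

### 4.3 The scaling algorithm

We search for a violated chain by dynamic programming on rounded deficits, as is usual for constrained shortest paths (Hassin, 1992). An exact answer requires an exponentially fine grid. We therefore refine the grid one bit at a time, and use Lemma 13 to stop as soon as too many grid points survive.

*Proof of Theorem 9.* Carry out the steps of Section 4.1. If they return no inequality, we have the list $\mathcal L$. Add to it the empty chain at each vertex, treated as a link with gain and deficit zero.

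Let $\Delta$ be the least common denominator of the entries of $\bar x$, and let $\beta=1-1/\Delta$. Deficits have integer coefficients, so every violated chain has $\bar D\le\beta$.

*The network.* We treat each $u\in V_0$ in turn, in phases with precision $\varepsilon=1,\frac12,\frac14,\dots$. Each phase has a set of *states* $(h,v,a)$, where $1\le h<\nu$, $v\in V_0$, and $a\in[0,1)$ is a multiple of $\varepsilon$. In the first phase, these are all triples $(h,v,0)$.

Form an acyclic network on the states, a source $(0,u,0)$ and a sink $(\nu,u,\beta)$. It has an arc of length $g(L)$ from $(h-1,v,a)$ to $(h,v',a')$ for every $L\in\mathcal L$ from $v$ to $v'$ with

$$\bar D(L)\le a'-a+\varepsilon. \tag{11}$$

A state is *live* if it lies on a source–sink path of positive length. Longest path computations from the source and to the sink give all live states, with such a path for each. The state $(h,v,a)$ splits its path into conflicting chains $P$ and $R$. Summing (11) gives

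$$\bar D(P)\le a+h\varepsilon,\qquad \bar D(R)\le\beta-a+(\nu-h)\varepsilon. \tag{12}$$

*One phase.* Apply the first of the following rules whose condition holds.

1. If no state is live, continue with the next $u$.
2. If $\nu\varepsilon<1/\Delta$, return the chain inequality of a source–sink path of positive length. By (12), its deficit is at most $\beta+\nu\varepsilon<1$.
3. If at least $M^2\nu$ live states share the same $h$ and $v$, sort them by $a$ and select every $M\nu$-th one until $M$ are selected. Consecutive selected values differ by at least $M\nu\varepsilon$, and (12) implies (10) because $\beta<1$. Return the inequality of Lemma 13.
4. Otherwise, discard the states that are not live. Replace each live state $(h,v,a)$ by $(h,v,a)$ and $(h,v,a+\varepsilon/2)$, and start the phase with precision $\varepsilon/2$.

If every $u$ ends with rule 1, report that $\bar x$ satisfies the admissible system.

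*Correctness.* Every returned inequality is valid and violated, so only the final report needs justification. By Lemma 12, all admissible links have $\bar D\ge0$. Suppose that a chain of admissible links is violated. Then a simple one is violated. It has at most $\nu$ links, each with deficit less than one. Replace them by links of $\mathcal L$ according to Lemma 12, and pad with empty chains.

This gives a violated chain through vertices $v_0,v_1,\dots,v_\nu=v_0$. Let $p_h\in[0,\beta]$ be the deficit at $\bar x$ of its first $h$ links. We claim that every phase for $u=v_0$ contains the states

$$\big(h,\ v_h,\ \varepsilon\lfloor p_h/\varepsilon\rfloor\big),\qquad 1\le h<\nu, \tag{13}$$

and that they are live.

These states are present in the first phase. Suppose that they are present in some phase. Extend the sequence (13) by the source and the sink, and let $a$ and $a'$ be the last coordinates at positions $h-1$ and $h$. Then $a\le p_{h-1}$ and $p_h\le a'+\varepsilon$. So the $h$-th link, which has deficit $p_h-p_{h-1}$, satisfies (11). The chain thus gives a source–sink path of positive length, and the states (13) are live. Rule 4 then creates the states (13) for precision $\varepsilon/2$.

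This proves the claim. Rule 1 therefore never applies for $u=v_0$, and the final report is not made.

*Complexity.* By rule 2, there are at most $\log_2(\nu\Delta)+2$ phases for each $u$. By rule 3, no phase has more than $2M^2\nu^3$ states. Hence the algorithm runs efficiently. A returned inequality is a subtour elimination constraint or involves at most $2M\nu$ link deficits. Each of these has integer coefficients of $O(n)$ bits, so the encoding length is polynomial in $n$ and $|\Omega|$. □

### 4.4 Computing the bound

Let $K\subseteq X$ be the projection of the LP relaxation onto $x$. For a rational objective $c$, let $z^*$ be the minimum of $c^\top x$ over the points of $K$ that satisfy the admissible system.

**Corollary 14.** *For fixed $\kappa$, we can compute in polynomial time a set of valid inequalities whose addition to the LP relaxation gives a bound of at least $z^*$.*

*Proof.* We use that non-emptiness of a polytope can be decided in oracle-polynomial time, given a separation oracle and a bound on the encoding length of its defining inequalities (Grötschel et al., 1988, Theorem 6.4.1). For a rational $\gamma$, run this algorithm and answer its queries as follows. First separate over $K\cap\{x: c^\top x\le\gamma\}$. If the query point lies in this set, apply Theorem 9.

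If a query point is reported to satisfy the admissible system, we stop and conclude that $z^*\le\gamma$. Otherwise, all answers are correct for the empty polytope, so the run ends in polynomial time and declares emptiness. Let $\mathcal I$ be the set of inequalities returned by Theorem 9. The same answers are correct for the polytope $\{x\in K: c^\top x\le\gamma,\ x\text{ satisfies }\mathcal I\}$, which is therefore empty too. Thus the bound $z(\mathcal I)$ obtained by adding $\mathcal I$ exceeds $\gamma$.

Start with the interval $[-\|c\|_1-1,\|c\|_1]$ and $\mathcal I=\emptyset$. Bisection maintains an interval $[\gamma^-,\gamma^+]$ and a set $\mathcal I$ with $z(\mathcal I)>\gamma^-$ and $z^*\le\gamma^+$.

Both $z(\mathcal I)$ and $z^*$ are optimal values over polytopes defined by inequalities of polynomial encoding length. For $z^*$, this holds because simple chains suffice. Their denominators therefore have polynomially many bits, independently of the number of bisection steps. After polynomially many steps, $z^*-z(\mathcal I)<\gamma^+-\gamma^-$ forces $z^*\le z(\mathcal I)$. □

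## 5 Conclusion

We have embedded the precedence inequalities in two strictly stronger classes. The chain inequalities exclude every conflict between routings, and the crossover inequalities cut off further fractional points. Exact separation of chain inequalities is NP-hard, but for fixed $\kappa$ the crossover inequalities allow the bound of all admissible ones to be reached in polynomial time.

The running time has a high degree, and the practical value of the inequalities remains to be tested. A natural first experiment is to use (8) with two links and several blocks per link, which requires only the list of Lemma 12. We also leave open whether a bound as strong as that of all crossover inequalities on admissible links can be computed in polynomial time.

## References

N. Ascheuer, M. Fischetti, and M. Grötschel. A polyhedral study of the asymmetric traveling salesman problem with time windows. *Networks*, 36(2):69–79, 2000.

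N. Ascheuer, M. Fischetti, and M. Grötschel. Solving the asymmetric travelling salesman problem with time windows by branch-and-cut. *Mathematical Programming*, 90(3):475–506, 2001.

R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 106–115, 2000.

G. Codato and M. Fischetti. Combinatorial Benders' cuts for mixed-integer linear programming. *Operations Research*, 54(4):756–766, 2006.

K. Dalmeijer and G. Desaulniers. Addressing orientation symmetry in the time window assignment vehicle routing problem. *INFORMS Journal on Computing*, 33(2):495–510, 2021.

K. Dalmeijer and R. Spliet. A branch-and-cut algorithm for the Time Window Assignment Vehicle Routing Problem. Econometric Institute Report EI2016-39, 2016. Published in *Computers & Operations Research*, 89:140–152, 2018. Numbering refers to the report.

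S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190:467–482, 2021.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.

D. Klabjan, G. L. Nemhauser, and C. Tovey. The complexity of cover inequality separation. *Operations Research Letters*, 23:35–40, 1998.

L. Lamorgese and C. Mannino. A noncompact formulation for job-shop scheduling problems in traffic management. *Operations Research*, 67(6):1586–1609, 2019.

L. van Montfort, M. Leitner, and R. Paradiso. An exact algorithm for vehicle routing problems with temporal dependency constraints. arXiv:2604.16064, 2026.

H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10(3):469–481, 1997.

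J. Riera-Ledesma, I. Rodríguez-Martín, and H. Hernández-Pérez. Dual-driven path elimination for vehicle routing with idle times and arrival-time consistency. *Computers & Operations Research*, 2026.

R. Spliet and A. F. Gabor. The time window assignment vehicle routing problem. *Transportation Science*, 49(4):721–731, 2015.

A. Subramanyam and C. E. Gounaris. A branch-and-cut framework for the consistent traveling salesman problem. *European Journal of Operational Research*, 248(2):384–395, 2016.

A. Subramanyam, A. Wang, and C. E. Gounaris. A scenario decomposition algorithm for strategic time window assignment vehicle routing problems. *Transportation Research Part B*, 117:296–317, 2018.

## A Proof of Proposition 7

All instances have unit demands, capacity $n$, non-binding depot hours, and exogenous windows $[0,E]$. We describe a routing by its routes with at least two clients. All other clients are served alone. Let $t^{\max}$ and $w^{\max}$ be the largest travel time and width. Once $\bar x$ is specified, we choose $E>w^{\max}+n^2t^{\max}$ such that

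$$E(1-\bar x^\omega_{ij})\ge 1+t^{\max}\quad\text{whenever }\bar x^\omega_{ij}<1.$$

We use three facts.

1. By Lemma 3(a), the deficit of a path link at $\bar x$ is at least the total weight of the routings that contain no path from $i$ to $j$ of travel time at least $\tau$. In particular, all deficits are non-negative, so each link of a violated chain has deficit less than one.
2. A violated chain with at most $n$ path links avoids $0$. Indeed, each of its path links has gain at most $nt^{\max}$ by the first fact, and each passage through $0$ contributes at most $w^{\max}-E$.
3. If all service times lie in $[0,1]$, then (5) holds on every arc with $\bar x^\omega_{ij}<1$.

In parts (a) and (b), all travel times are $2$, all widths are $1$, and no arc between clients has value one. Setting all $y_i$ and $t_i^\omega$ to zero then extends $\bar x$ to the LP relaxation.

**Part (a).** Let $\bar x^1$ be the average of the routings $(1,3,2)$ and $(1,2)$. Let $\bar x^2$ be the average of the routings $(2,3,1)$ and $(2,1)$. No triple $(i,S,j)$ is traversed by both routings of a scenario. By Lemma 3(a), every path link with one block has deficit at least $\frac12$. A violated chain with one block per path link would thus have at most one path link. It would then pass through $0$, contradicting the second fact.

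Now take the link from $1$ to $2$ in scenario 1 with threshold $2$ and blocks $(S,F^*_{12}(S))$ for $S=\emptyset$ and $S=\{3\}$. Take the corresponding link from $2$ to $1$ in scenario 2. Then (8) becomes

$$x^1_{13}+x^1_{32}+2x^1_{12}+x^2_{23}+x^2_{31}+2x^2_{21}\le3.$$

The left-hand side equals $4$ at $\bar x$.

**Part (b).** In scenario 1, take the routing with routes $(1,2),(3,4),\dots,(n-1,n)$. In scenario 2, take the one with routes $(2,3),(4,5),\dots,(n,1)$. Give each weight $1-\frac1{2n}$, and give the remaining weight to the routing that serves all clients alone.

Every path link of deficit less than one goes from a client to its successor in the cyclic order. By the second fact, a violated chain needs at least $n$ path links. The $n$ single-arc links with threshold $2$ form a closed chain with gain $n$ and deficit $\frac12$.

**A ring instance.** Let $q\ge3$, let $\alpha_1,\dots,\alpha_q$ be positive integers, let $b\ge0$ be an integer, and let $\eta_1,\dots,\eta_q\in(0,1)$ be rational. There are clients $r$ and $r'$ for $r=1,\dots,q$, with indices taken modulo $q$. Arcs leaving $r'$ have travel time $\alpha_r$, and all other arcs have travel time $1$. The triangle inequality holds because travel times depend only on the tail. Let $w_1=b+1$, and let all other widths be $1$.

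For each $r$ there are two scenarios:

- In scenario $(r,0)$, $\bar x$ is the routing $(r,r+1)$.
- In scenario $(r,1)$, $\bar x$ gives weight $1-\eta_r$ to the routing $(r,r',r+1)$ and weight $\eta_r$ to the routing $(r,r')$.

Set $y=0$. Give service time $1$ to client $r+1$ in scenario $(r,0)$ and to client $r'$ in scenario $(r,1)$, and let all other service times be $0$. By the third fact, this extends $\bar x$ to the LP relaxation.

Let $L_r^0$ be the link given by the path $(r,r+1)$ in scenario $(r,0)$, with threshold $1$. Let $L_r^1$ be the link given by the path $(r,r',r+1)$ in scenario $(r,1)$, with threshold $1+\alpha_r$. Their deficits at $\bar x$ are $0$ and $\eta_r$.

**Lemma 15.** *In the ring instance, a chain is violated if and only if some $I\subseteq\{1,\dots,q\}$ has $\sum_{r\in I}\alpha_r>b$ and $\sum_{r\in I}\eta_r<1$. In that case, a chain of links $L_r^0$ and $L_r^1$ is violated.*

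*Proof.* Given $I$, use $L_r^1$ for $r\in I$ and $L_r^0$ otherwise. This closed chain has gain $\sum_{r\in I}\alpha_r-b$ and deficit $\sum_{r\in I}\eta_r$.

Conversely, if a chain is violated, then so is a simple chain, and this chain avoids $0$. By the first fact, its links go from $r$ to $r+1$, from $r$ to $r'$, or from $r'$ to $r+1$. So it goes around the ring once.

Let $I$ be the set of $r$ for which the link entering $r+1$ belongs to scenario $(r,1)$. For $r\in I$, the part from $r$ to $r+1$ has deficit at least $\eta_r$ and gain at most $1+\alpha_r-w_{r+1}$. For $r\notin I$, it has gain at most $1-w_{r+1}$. Summing over $r$ gives both conditions. □

**Part (c).** Take the ring instance with $q=3$, $b=1$, all $\alpha_r=1$ and all $\eta_r=\frac12$. By Lemma 15, all chain inequalities hold. Let $u=1$, $v=3$ and

$$P_0=L_1^0L_2^1,\quad P_1=L_1^1L_2^0,\quad P_2=L_1^0L_2^0,\quad P^*=L_1^1L_2^1,\quad R_0=L_3^0,\quad R_1=L_3^1.$$

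Let $R_2$ be a path link from $3$ to $1$ without blocks, so that its deficit is identically one. Choose its threshold large enough that it conflicts with $P_0$ and $P_2$.

The pairs $(P_0,R_1)$, $(P_1,R_1)$ and $(P^*,R_0)$ each have total gain one. Moreover, $D_{P^*}=D_{P_0}+D_{P_1}-D_{P_2}$. Thus Theorem 4 applies with $m=2$. At $\bar x$, the left-hand side of (7) is $\frac12+1+1<3$. □

## B Proof of Proposition 8

**Part (a).** We reduce from Partition. Let $\alpha_1,\dots,\alpha_q$ be positive integers with sum $2B$. We may assume that $B$ is an integer, $q\ge3$, and all $\alpha_r\le B$. Build the ring instance with $b=B-1$ and $\eta_r=\alpha_r/(B+1)$. This takes polynomial time. By Lemma 15, a chain is violated if and only if some subset of the $\alpha_r$ has sum $B$. The same holds when only links consisting of one elementary path are allowed.

**Part (b).** We reduce from deciding whether a directed graph on $\{1,\dots,n\}$ has a Hamiltonian path from $1$ to $n$. Let $F$ be its arc set, without the arcs that enter $1$ or leave $n$, and let $S=\{2,\dots,n-1\}$. Take two scenarios, unit demands, capacity $n$, unit travel times, widths $n$, exogenous windows $[0,n]$, and non-binding depot hours. Let

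$$f(x)=x^1(F)+x^2_{n1}.$$

If the Hamiltonian path exists, use it in scenario 1 and use the route $(n,1)$ in scenario 2. This gives a feasible $x$ with $f(x)=n$. If it does not exist, then $\delta_{1n}(S,F)=\infty$, and $f(x)\le n-1$ is an inequality of Theorem 1.

Suppose that these inequalities had a polynomial time relaxed separation algorithm. The proof of Corollary 14 applies to any such algorithm for a system of inequalities of polynomial encoding length. With objective $-f$, it yields in polynomial time a relaxation over which the maximum of $f$ is at least $n$ in the first case, and at most $n-1$ in the second. Solving this linear program decides the Hamiltonian path problem, so P = NP. □
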